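# The Asymptotically Optimal Worst-Case Ratio of Polynomial-Time Passage Sieves for Cosine Dual Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A passage sieve cleans a retrieval dataset by deleting suspected false negatives. Wang, Zhang and Nguyen (2024) proposed such a sieve and left open how many negatives it discards. We ask how few any efficient sieve can discard when the false negatives are placed arbitrarily and the embeddings are free unit vectors of any dimension. Suppose that deleting $k$ negatives would make the data separable with cosine margin $\gamma\le 1/100$, and that the sieve must leave margin $\gamma e^{-L}$. Here $\gamma$ and $L$ are constants, and $L$ exceeds an absolute constant. Assuming $\mathrm P\ne\mathrm{NP}$, we prove that the best guarantee achievable in polynomial time is

$$\Big(1+O\big(\tfrac{\ln L}{L}\big)\Big)\,\coth^2\!\Big(\frac{2L\sqrt\gamma}{\pi}\Big)\cdot k$$

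deletions. One round of hinge-loss training followed by thresholding attains this bound. The lower bound uses the Unique Games Theorem, proved in a 2026 preprint, and covers every polynomial-time method, whatever its loss or regularizer. If positives may also be wrong and deleted, the optimal ratio becomes $\Theta(1+1/(\gamma L))$.

## 1 Introduction

Dense retrievers learn from passages annotated as relevant to a query and from mined passages presumed to be irrelevant. Since annotation is incomplete, some mined negatives are in fact relevant. Keeping them gives the model wrong supervision. Deleting too freely removes the hard negatives that make contrastive training useful.

Wang, Zhang and Nguyen (2024) treat this problem with a confidence regularizer for the NCE loss and a *passage sieve*. The sieve trains a cosine dual encoder and deletes each negative whose score exceeds the average of its list. Their analysis assumes bounded similarity, no false positives, and a flip probability below one half for every pair. It gives no bound on the fraction of negatives deleted, which they call the *sieve-out rate*. They state that this rate is unknown, and they measure values slightly below one half.

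This paper studies how far that rate can be lowered by any efficient method, given only a bound on the number of false negatives. We allow these to be placed arbitrarily, and we let each query and passage have its own unit vector. We ask only that the sieved data can be fitted with some margin $\gamma'$, which may be far below the margin $\gamma$ of the clean data. Any sieve that removes all false negatives meets this requirement. Exhaustive search meets it with no more deletions than there are false negatives.

For constants $\gamma\le1/100$ and sufficiently large $L=\ln(\gamma/\gamma')$, we prove three results. The lower bounds assume $\mathrm P\neq\mathrm{NP}$ and rely on the Unique Games Theorem (OpenAI 2026).

1. A fraction of roughly $\tanh^2(2L\sqrt\gamma/\pi)$ false negatives can force a polynomial-time sieve to discard almost all negatives.
2. A simple sieve matches this lower bound up to a factor $1+O(\ln L/L)$.
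3. The absence of false positives saves a square root. A constant ratio requires $L=\Theta(\gamma^{-1/2})$ without them and $L=\Theta(\gamma^{-1})$ with them.

## 2 Related Works

### 2.1 Dense Retrieval

Dual encoders are commonly trained on mined negatives (Karpukhin et al. 2020). False negatives have been filtered with a cross-encoder (Qu et al. 2021) and with a threshold just below the positive's score (Moreira et al. 2024). Our algorithm uses the latter deletion rule.

On the theoretical side, Bangachev et al. (2026) study margins of free embeddings, and Wikum et al. (2026) give statistical query lower bounds for learning query encoders. Arvanitakis, Chatziafratis and Luo (2026) derive from Unique Games that nearly consistent triplets are hard to fit better than chance. Their result does not track the margin, which determines the answer in our problem.

### 2.2 Label-Noise Robust Machine Learning

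The passage sieve descends from peer loss (Liu and Guo 2020) and the sample sieve of Cheng et al. (2021). The closest quantitative results concern a single halfspace with margin $\gamma$. Linear convex surrogates have approximation ratio $\Theta(1/\gamma)$ (Ben-David et al. 2012). Kernels trade a larger norm for a better ratio (Shalev-Shwartz, Shamir and Sridharan 2011; Birnbaum and Shalev-Shwartz 2012). Kanade and Thaler (2014) obtain square-root savings from one-sided polynomial approximation.

Daniely, Linial and Shalev-Shwartz (2014) prove that efficient kernel methods have ratio $\Omega(1/(\gamma\operatorname{polylog}(1/\gamma)))$. Like them, we start from a one-dimensional distribution that fools polynomials. Their bound is restricted to a family of convex methods. Indeed, at constant margin a single halfspace can be learned nearly optimally in polynomial time (see Diakonikolas, Kane and Manurangsi 2019). When both towers are learned, we obtain a bound against all polynomial-time algorithms at constant margin. For false negatives we also determine the power of the logarithm and the leading constant.

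Our reduction follows the dictatorship-test method (Khot et al. 2007; Raghavendra 2008). Our training objective is a form of maximum-margin matrix factorization (Srebro, Rennie and Jaakkola 2004), and its analysis uses tensor powers in the manner of Krivine (1979).

## 3 Preliminaries

### 3.1 Problem Formalization

A *dataset* consists of finitely many queries and passages. Each query $q$ has a nonempty set $P_q$ of positives and a disjoint set $N_q$ of negatives. An *embedding* assigns unit vectors $u_q,v_p$ of any dimension, and its similarity is $s(q,p)=\langle u_q,v_p\rangle$. Vectors of norm at most one in a Hilbert space give the same similarities, since they can be padded with orthogonal coordinates.

The dataset *has margin* $\gamma$ if some embedding satisfies

$$s(q,p^+)-s(q,p^-)\ge\gamma\qquad\text{for all } q,\ p^+\in P_q,\ p^-\in N_q .$$

Let $\mathrm{opt}_\gamma$ be the least number of negative pairs whose deletion leaves margin $\gamma$. If the true labels have margin $\gamma$ and there are no false positives, then $\mathrm{opt}_\gamma$ is at most the number of false negatives.

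Fix rational constants $0<\gamma'<\gamma$. A *sieve with ratio* $\alpha$ is a deterministic polynomial-time algorithm that, on every dataset, deletes at most $\alpha\cdot\mathrm{opt}_\gamma$ negative pairs and leaves margin $\gamma'$. We write

$$L=\ln(\gamma/\gamma'),\qquad A=\coth^2(2L\sqrt\gamma/\pi).$$

One may read $\gamma'$ as a downstream temperature. If cosine NCE at temperature $\gamma'$ reaches loss at most $\ln(1+1/e)$ on every tuple $(q,p^+,N_q)$, then the dataset has margin $\gamma'$.

### 3.2 General Downstream Models

A sieve is meant to serve other architectures as well. A *$b$-bit model* gives each query one of $2^b$ codes and lets each passage accept an arbitrary set of codes. This covers every scorer whose query representation, including its decision threshold, fits in $b$ bits. The *advantage* of a model is the fraction of positive pairs it accepts minus the fraction of negative pairs it accepts.

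## 4 Limits of Efficient Sieves

### 4.1 Analysis of a Simple Example

Suppose the correct embedding gives similarity $0$ to positives, $-\gamma$ to true negatives, and $1$ to false negatives. If a fraction $\gamma/(1+\gamma)$ of the negatives is false, then the two labels have the same mean similarity.

An encoder can respond by representing powers of the similarity, at the cost of a smaller margin. We therefore build two similarity distributions whose moments are all close. The reduction hides these distributions so that, unless the hidden embedding is found, a model can exploit only the differences between their moments.

### 4.2 Theoretical Analysis

The proofs are in the appendix. Every hardness statement uses the Unique Games Theorem, stated there as Fact 1.

**Theorem 1.** *Fix $0<\gamma\le1/100$, $\lambda\ge1$, an integer $b\ge1$ and $\varepsilon>0$. It is NP-hard to distinguish the following kinds of dataset.*

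- *Yes: relabelling at most a fraction $\tanh^2(\lambda\sqrt\gamma)+\varepsilon$ of the negative pairs as positive gives margin $\gamma$.*
- *No: every $b$-bit model has advantage at most $18\lambda\gamma e^{-\pi\lambda/2}\sqrt b+\varepsilon$.*

*This remains true when $|N_q|/|P_q|$ equals a prescribed positive rational for every query.*

For example, take $b=\lceil\gamma^{-100}\rceil$ and $\lambda=40\ln(1/\gamma)$, with $\varepsilon=\gamma$. Only a fraction $O(\gamma\ln^2(1/\gamma))$ of the negatives is then false. Yet, unless $\mathrm P=\mathrm{NP}$, no polynomial-time training procedure can guarantee a $b$-bit model with advantage better than $O(\gamma)$ on such data.

**Theorem 2.** *There are absolute constants $C,L_0$ such that the following holds whenever $\gamma\le1/100$ and $L\ge L_0$.*

*(a) Algorithm 1 is a sieve with ratio $(1+C/L)\,A$.*

*(b) Unless $\mathrm P=\mathrm{NP}$, no sieve has ratio below $(1-C\ln L/L)\,A$.*

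When $L\to\infty$ and $L\sqrt\gamma\to0$, the optimal ratio is asymptotic to $\pi^2/(4\gamma L^2)$. Shrinking the target margin polynomially in $\gamma$ therefore improves on $1/\gamma$ by only a squared logarithm. As $\gamma\to0$, the largest target margin that permits ratio $2$ is

$$\gamma'=\exp\!\big(-(c+o(1))/\sqrt\gamma\big),\qquad c=\tfrac\pi2\ln(1+\sqrt2)\approx1.38 .$$

## 5 A Matching Passage Sieve Method

The sieve has two stages, training and thresholding, as in Wang, Zhang and Nguyen (2024). It uses a hinge loss and measures the threshold from the weakest positive.

> **Algorithm 1: Margin sieve**
>
> **Input:** a dataset. **Parameters:** $\gamma'$ and $\Gamma=\lfloor L\rfloor\gamma'$.
>
> 1. Find an embedding that minimizes, up to additive error $\gamma'$,
> $$H(s)=\sum_q\sum_{p^-\in N_q}\Big(\Gamma+s(q,p^-)-\min_{p^+\in P_q}s(q,p^+)\Big)_+ .$$
> 2. Delete each $p^-\in N_q$ with $s(q,p^-)>\min_{p^+\in P_q}s(q,p^+)-\gamma'$.
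>
> **Output:** the remaining dataset.

Step 1 is a semidefinite program over Gram matrices with unit diagonal, so it takes polynomial time. The output has margin $\gamma'$ by construction. To bound the number of deletions, we show that some embedding has small loss.

**Lemma 1.** *Let $\gamma,\lambda>0$ and $0<r<1$. Put*

$$B=\sqrt{1-r^2}\,e^{-\pi\lambda/2},\qquad a_r=\arctan\sqrt{\frac{r\gamma}{1+\gamma^2/4}} .$$

*For every embedding $s$ and all thresholds $\theta_q\in[-1,1]$, there is an embedding $s'$ such that*

- *$s'(q,p)\le B$ for every pair;*
- *$s'(q,p)\ge0$ whenever $s(q,p)\ge\theta_q$;*
- *$s'(q,p)\le-B\sinh^2(\lambda a_r)$ whenever $s(q,p)\le\theta_q-\gamma$.*

The lemma folds all scores above the threshold into a narrow band. A false negative then costs little, however high its original score was. The algorithm never has to construct this embedding.

## 6 Effects of False Positives

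A *two-sided sieve* may delete pairs of either label. Its ratio is measured against the least number $\mathrm{opt}^\pm_\gamma$ of such deletions that leaves margin $\gamma$. A query that loses all pairs of one label imposes no constraint.

**Theorem 3.** *There is an absolute constant $L_0$ such that, for $\gamma\le1/100$ and $L\ge L_0$, some two-sided sieve has ratio $O(1+1/(\gamma L))$. Unless $\mathrm P=\mathrm{NP}$, every two-sided sieve has ratio $\Omega(1+1/(\gamma L))$. The implied constants are absolute.*

Since $A=\Theta(1+1/(\gamma L^2))$, trusting the positives replaces $L$ by $L^2$ in the optimal ratio.

## 7 Conclusion

For free cosine embeddings and arbitrarily placed false negatives, we have determined the asymptotically optimal ratio of a polynomial-time passage sieve at small constant margins, assuming $\mathrm P\ne\mathrm{NP}$. Hinge training and a single threshold attain it. In this setting, higher-order regularizers or repeated sieving cannot improve the leading constant. A better guarantee requires further assumptions on the noise or on the encoders.

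## References

Arvanitakis, D.; Chatziafratis, V.; and Luo, Y. 2026. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346.

Bangachev, K.; Bresler, G.; Kogan, J.; and Polyanskiy, Y. 2026. Is dimensionality a barrier for retrieval models? arXiv:2605.23556.

Ben-David, S.; Loker, D.; Srebro, N.; and Sridharan, K. 2012. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*.

Birnbaum, A.; and Shalev-Shwartz, S. 2012. Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. *NeurIPS*.

Cheng, H.; et al. 2021. Learning with instance-dependent label noise: a sample sieve approach. *ICLR*.

Daniely, A.; Linial, N.; and Shalev-Shwartz, S. 2014. The complexity of learning halfspaces using generalized linear methods. *COLT*.

Diakonikolas, I.; Kane, D.; and Manurangsi, P. 2019. Nearly tight bounds for robust proper learning of halfspaces with a margin. *NeurIPS*.

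Hadar, U.; Liu, J.; Polyanskiy, Y.; and Shayevitz, O. 2019. Communication complexity of estimating correlations. *STOC*.

Kanade, V.; and Thaler, J. 2014. Distribution-independent reliable learning. *COLT*.

Karpukhin, V.; et al. 2020. Dense passage retrieval for open-domain question answering. *EMNLP*.

Khot, S. 2002. On the power of unique 2-prover 1-round games. *STOC*.

Khot, S.; Kindler, G.; Mossel, E.; and O'Donnell, R. 2007. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* 37.

Khot, S.; and Regev, O. 2008. Vertex cover might be hard to approximate to within $2-\varepsilon$. *JCSS* 74.

Kremer, I.; Nisan, N.; and Ron, D. 1999. On randomized one-round communication complexity. *Computational Complexity* 8.

Krivine, J.-L. 1979. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31.

Liu, Y.; and Guo, H. 2020. Peer loss functions: learning from noisy labels without knowing noise rates. *ICML*.

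Moreira, G.; et al. 2024. NV-Retriever: improving text embedding models with effective hard-negative mining. arXiv:2407.15831.

Mossel, E.; O'Donnell, R.; and Oleszkiewicz, K. 2010. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171.

OpenAI. 2026. The Unique Games Theorem. Preprint, github.com/openai/math.

Qu, Y.; et al. 2021. RocketQA: an optimized training approach to dense passage retrieval for open-domain question answering. *NAACL*.

Raghavendra, P. 2008. Optimal algorithms and inapproximability results for every CSP? *STOC*.

Shalev-Shwartz, S.; Shamir, O.; and Sridharan, K. 2011. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.* 40.

Srebro, N.; Rennie, J.; and Jaakkola, T. 2004. Maximum-margin matrix factorization. *NeurIPS*.

Wang, S.; Zhang, Y.; and Nguyen, C.-T. 2024. Mitigating the impact of false negatives in dense retrieval with contrastive confidence regularization. *AAAI*. arXiv:2401.00165.

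Wikum, A.; Mishra, N.; Saberi, A.; and Wagner, T. 2026. Learning query encoders can be hard even when vector retrieval is geometrically easy. arXiv:2610.02749.

# Appendix

## A Missing Details

### A.1 Limitations and future work

1. Our false negatives are adversarial. By choosing $|N_q|/|P_q|$ small in Theorem 1, the mislabelled share of each query's listed relevant passages can be made arbitrarily small. They are not independent flips with probability below one half, so our results do not contradict the population statement of Wang, Zhang and Nguyen.
2. The hard datasets have many positives per query. With free embeddings this is necessary, because one-hot passage vectors give margin $1/\sqrt{\max_q|P_q|}$.
3. The bounds are worst-case and asymptotic. We report no experiments and make no prediction about sieve-out rates on benchmarks.
4. We do not determine the exact ratio for bounded $L$, or the leading constant in Theorem 3.

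### A.2 Results used in the proofs

A *unique game* is a bipartite graph $(W,W',E)$ with a permutation $\pi_e$ of $[R]$ on each edge. A labelling $\Lambda$ satisfies $e=(w,w')$ if $\pi_e(\Lambda(w))=\Lambda(w')$. Khot and Regev (2008) showed that the following statement is equivalent to the conjecture of Khot (2002), which OpenAI (2026) proved.

**Fact 1.** *For every $\xi>0$ there is $R$ such that it is NP-hard to distinguish left-regular unique games in which some labelling satisfies all edges at a fraction at least $1-\xi$ of $W$ from those in which every labelling satisfies at most a fraction $\xi$ of the edges.*

Let $\Omega=\{\pm1\}^m$ with the uniform measure. The characters of $\Omega^R$ are indexed by $S=(S_1,\dots,S_R)$ with $S_i\subseteq[m]$. Let $|S|$ count the nonempty $S_i$. For $\kappa\in(0,1)$, let $T$ be the operator that resamples each of the $R$ coordinates with probability $\kappa$, so that $\widehat{Tf}(S)=(1-\kappa)^{|S|}\hat f(S)$. For scalar- or vector-valued $f$, put

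$$I_i(f)=\sum_{S:\,S_i\neq\emptyset}(1-\kappa)^{2|S|}\|\hat f(S)\|^2 .$$

The *Gaussian extension* of $f$ is $\sum_S\hat f(S)\prod_{i:S_i\ne\emptyset}X_{i,S_i}$, where the $X_{i,J}$ are independent standard Gaussians.

**Fact 2** (Mossel, O'Donnell and Oleszkiewicz 2010, Theorem 3.20). *For all $m,\kappa$ and $\varepsilon'>0$ there is $\tau_0>0$, independent of $R$, with the following property. If $f:\Omega^R\to[0,1]$ has $I_i(f)\le\tau_0$ for all $i$, then the Gaussian extension $F$ of $Tf$ satisfies $\mathbb E\operatorname{dist}(F,[0,1])^2\le\varepsilon'$.*

The cited theorem uses influences truncated at a constant degree $K$. These are at most $(1-\kappa)^{-2K}I_i(f)$, which gives the form above.

## B Important Proofs

### B.1 Two distributions with close moments

Let $0<\delta\le1/8$. A *$(\gamma,\zeta,\delta)$-gadget* is a pair of probability measures $\mu^\pm$ on $[-1,1]$ such that, for some $g>\gamma$:

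- (G1) $\mu^+([0,1])\ge1-\zeta$ and $\mu^-(\{-g\})\ge1-\zeta$;
- (G2) $\int|t|\,d\mu^\pm\le1/3$;
- (G3) $\left|\int t^j\,d\mu^+-\int t^j\,d\mu^-\right|\le\delta$ for every integer $j\ge1$.

The gadget is *one-sided* if $\mu^+$ is supported on $[0,1]$ and $\mu^-$ on $\{-g\}\cup[0,1]$. We write $\mathbf 1_t$ for the point mass at $t$.

**Lemma 2.** *For $0<\gamma\le1/100$ and $\lambda\ge1$, there is a one-sided gadget with $\zeta=\tanh^2(\lambda\sqrt\gamma)$ and $\delta=6\lambda\gamma e^{-\pi\lambda/2}$.*

*Proof.* Note that $\delta\le 1/8$. Put $a=\sqrt\gamma$, $g=\tan^2a>\gamma$ and $x=2\lambda a$. For $n\in\mathbb Z$, put

$$y_n=\frac{n\pi}{2\lambda},\qquad t_n=\tanh^2y_n,\qquad c_n=\frac{x\sinh x}{n^2\pi^2+x^2}.$$

The partial fraction expansions of $\coth$ and $1/\sinh$ give $\sum_nc_n=\cosh x$ and $\sum_n(-1)^nc_n=1$. Hence the $c_n$ sum to $\cosh^2(\lambda a)$ over even $n$ and to $\sinh^2(\lambda a)$ over odd $n$. Define

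$$\mu^+=\frac{\sum_{n\text{ even}}c_n\mathbf 1_{t_n}}{\cosh^2(\lambda a)},\qquad \mu^-=\frac{\mathbf 1_{-g}+\sum_{n\text{ odd}}c_n\mathbf 1_{t_n}}{\cosh^2(\lambda a)} .$$

These are probability measures with the required supports, and they satisfy (G1).

For $n\ne0$ we have $c_n/\cosh^2(\lambda a)\le2x/(n\pi)^2=a/(\lambda y_n^2)$. Also $t_n\le\min(1,y_n^2)$. Comparing the sum with an integral gives (G2):

$$\int|t|\,d\mu^\pm\le g+\frac a\lambda\sum_{n\ne0}\min(1,y_n^{-2})\le g+\frac{8a}{\pi}<\frac13 .$$

For (G3), consider

$$\Phi(y)=\frac{\tanh^{2j}y}{(y^2+a^2)\sin(2\lambda y)}$$

on the strip $|\operatorname{Im}y|\le\pi/4$, where $\tanh$ is analytic and has modulus at most one. At each of $\pm ia$ the residue is $-(-g)^j/(2a\sinh x)$. At $y_n$ it is

$$\frac{(-1)^nt_n^j}{2\lambda(y_n^2+a^2)}=\frac{(-1)^nc_nt_n^j}{a\sinh x}.$$

Integrate around the part of the strip with $|\operatorname{Re}y|\le(N+\frac12)\pi/(2\lambda)$, and let the integer $N$ tend to infinity. On the vertical sides $|\sin(2\lambda y)|\ge1$, so their contribution vanishes. On the horizontal sides $y=t\pm i\pi/4$, we have $|\sin(2\lambda y)|\ge\sinh(\pi\lambda/2)$ and $|y^2+a^2|\ge t^2+9/16$. The sum of the residues therefore has modulus at most

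$$\frac{1}{\pi\sinh(\pi\lambda/2)}\int_{\mathbb R}\frac{dt}{t^2+9/16}=\frac{4}{3\sinh(\pi\lambda/2)}\le3e^{-\pi\lambda/2}.$$

It follows that

$$\Big|\sum_n(-1)^nc_nt_n^j-(-g)^j\Big|\le3a\sinh(x)\,e^{-\pi\lambda/2}.$$

Divide by $\cosh^2(\lambda a)$ and use $\sinh(x)/\cosh^2(\lambda a)=2\tanh(\lambda a)\le2\lambda a$. This proves (G3). ∎

### B.2 Short codes cannot detect a small change in correlation

Let $\Delta_M$ be the probability simplex in $\mathbb R^M$. The next lemma is a version, for unequal correlations, of a phenomenon studied by Hadar et al. (2019). Shifting correlations by shared randomness also appears in their work.

**Lemma 3.** *Under each of two laws, labelled $+$ and $-$, let $(X_i,Y_i)_{i\le n}$ be independent pairs of jointly Gaussian standard variables with correlations $\rho_i^\pm$. Suppose that $|\rho_i^\pm|\le1/2$ and $|\rho_i^+-\rho_i^-|\le\delta'\le1/4$. Then all measurable $f:\mathbb R^n\to\Delta_M$ and $h:\mathbb R^n\to[0,1]^M$ satisfy*

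$$\mathbb E_+\langle f(X),h(Y)\rangle-\mathbb E_-\langle f(X),h(Y)\rangle\le\delta'\sqrt{2\ln M}.$$

*Proof.* Write

$$X_i=\sqrt{|\rho_i^-|}\,Z_i+\sqrt{1-|\rho_i^-|}\,X_i',\qquad Y_i=\operatorname{sgn}(\rho_i^-)\sqrt{|\rho_i^-|}\,Z_i+\sqrt{1-|\rho_i^-|}\,Y_i',$$

where $Z$ is standard Gaussian and independent of $(X',Y')$. The standard Gaussians $X_i',Y_i'$ are independent under $-$. Under $+$ they have correlation $\eta_i=(\rho_i^+-\rho_i^-)/(1-|\rho_i^-|)$, and $|\eta_i|\le2\delta'\le1/2$.

Condition on $Z$, and regard $f$ and $h$ as functions of $X'$ and $Y'$. Let $G_k(x)=\mathbb E_+[h_k(Y')\mid X'=x]$. Two Gaussians with equal covariance at Mahalanobis distance $d$ have total variation distance at most $d/\sqrt{2\pi}$. Thus $G_k$ is Lipschitz with constant at most $2\delta'/\sqrt{2\pi\cdot3/4}\le\delta'$.

Since $\mathbb EG_k(X')=\mathbb Eh_k(Y')$, the conditional difference of expectations equals

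$$\mathbb E\sum_kf_k(X')\big(G_k(X')-\mathbb EG_k\big)\le\mathbb E\max_k\big(G_k(X')-\mathbb EG_k\big).$$

By Gaussian concentration, each term in the maximum is sub-Gaussian with parameter $\delta'$. The expected maximum is therefore at most $\delta'\sqrt{2\ln M}$. Average over $Z$. ∎

### B.3 Proof of Theorem 1

Theorem 1 follows by applying the next proposition to the gadget of Lemma 2.

**Proposition 4.** *Fix a $(\gamma,\zeta,\delta)$-gadget, an integer $b\ge1$, a number $\varepsilon>0$ and a positive rational value for $|N_q|/|P_q|$. It is NP-hard to distinguish the following kinds of dataset.*

- *Yes: deleting at most a fraction $\zeta+\varepsilon$ of the pairs of each label leaves margin $\gamma$. If the gadget is one-sided, no positives are deleted, and the deleted negatives may instead be relabelled as positive.*
- *No: every $b$-bit model has advantage at most $3\delta\sqrt b+\varepsilon$.*

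*Proof.* Put $M=2^b$ and $\nu=(g-\gamma)/2$.

**Step 1: realizing the gadget on a cube.** Draw $t\sim\mu^\pm$. Then draw $z\in\Omega=\{\pm1\}^m$ with independent coordinates of mean $t$, conditioned on the event that their average $\bar z$ lies within $\nu$ of $t$. Call the resulting law $\sigma^\pm$, and put $\rho^\pm(J)=\mathbb E_{\sigma^\pm}\prod_{j\in J}z_j$.

By Hoeffding's inequality, the conditioning event fails with probability at most $2e^{-m\nu^2/2}$, uniformly in $t$. Hence $\rho^\pm(J)$ is within $4e^{-m\nu^2/2}$ of $\int t^{|J|}d\mu^\pm$. Take $m$ large, and perturb $\sigma^\pm$ slightly to rational laws with the same supports. We obtain

$$|\rho^\pm(J)|\le\tfrac12,\qquad|\rho^+(J)-\rho^-(J)|\le2\delta\qquad(J\ne\emptyset),\tag{1}$$

$$\sigma^+(\bar z\ge-\nu)\ge1-\zeta-\tfrac\varepsilon2,\qquad\sigma^-(\bar z\le-\nu-\gamma)\ge1-\zeta-\tfrac\varepsilon2.\tag{2}$$

For a one-sided gadget, $\bar z\ge-\nu$ always holds under $\sigma^+$. Under $\sigma^-$, either $\bar z\ge-\nu$ or $\bar z\le-\nu-\gamma$ always holds.

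**Step 2: the dictatorship test.** For $f:\Omega^R\to\Delta_M$ and $h:\Omega^R\to[0,1]^M$, define

$$\mathrm{Acc}^\pm(f,h)=\mathbb E\langle f(x),h(x\odot z)\rangle=\sum_S\Big(\prod_i\rho^\pm(S_i)\Big)\langle\hat f(S),\hat h(S)\rangle .$$

Here $x$ is uniform, $z\sim(\sigma^\pm)^{R}$, and $\odot$ is the coordinatewise product. Note that $\|f\|_2^2\le1$ and $\|h\|_2^2\le M$. Since $j(1-\kappa)^{2j}\le1/\kappa$, the influences of either function sum to at most $M/\kappa$.

*Claim.* There are $\kappa,\tau>0$, independent of $R$, such that if $\min(I_i(f),I_i(h))\le\tau$ for all $i$, then

$$\mathrm{Acc}^+(f,h)-\mathrm{Acc}^-(f,h)\le3\delta\sqrt b+\varepsilon/3.\tag{3}$$

To prove the claim, we make three replacements and bound the change in each of $\mathrm{Acc}^\pm$.

(i) Replace $f,h$ by $Tf,Th$. By (1) and Cauchy–Schwarz, the change is at most $\max_j(2^{-j}\cdot2j\kappa)\sqrt M\le\kappa\sqrt M$.

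(ii) Take $\tau_0$ from Fact 2, for an $\varepsilon'$ chosen below. Let $\mathcal I$ contain the coordinates with $\max(I_i(f),I_i(h))>\tau_0$, so that $|\mathcal I|\le2M/(\kappa\tau_0)$. Let $f',h'$ be $f,h$ averaged over these coordinates. Passing from $Tf,Th$ to $Tf',Th'$ removes the terms with $S_i\ne\emptyset$ for some $i\in\mathcal I$. The change is at most

$$\sum_{i\in\mathcal I}\sqrt{I_i(f)I_i(h)}\le|\mathcal I|\sqrt{\tau M}.$$

(iii) Let $F,G$ be the Gaussian extensions of $Tf',Th'$. Give the Gaussian pairs $(X_{i,J},Y_{i,J})$ correlation $\rho^\pm(J)$. Then $\mathbb E_\pm\langle F(X),G(Y)\rangle=\mathrm{Acc}^\pm(Tf',Th')$ exactly. Fact 2 applies to every component of $f'$ and $h'$, and $\sum_kF_k=1$ identically.

Let $\bar F$ be the positive part of $F$, normalized to sum to one. Let $\bar G$ be $G$ clipped to $[0,1]^M$. Pointwise, $\sum_k|F_k-\bar F_k|\le2\sum_k\max(-F_k,0)$. In $L^2$ we therefore have

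$$\|F-\bar F\|_2\le2M\sqrt{\varepsilon'},\qquad \|G-\bar G\|_2\le\sqrt{M\varepsilon'}.$$

Passing to $\bar F,\bar G$ changes each expectation by at most $3M^{3/2}\sqrt{\varepsilon'}$.

Lemma 3 bounds the remaining difference by $2\delta\sqrt{2\ln M}\le3\delta\sqrt b$. Choose $\kappa$, then $\varepsilon'$, then $\tau$, so that each of the three changes is at most $\varepsilon/18$. This proves (3).

**Step 3: the dataset.** Take a game from Fact 1 with

$$\xi<\min\big\{\varepsilon/2,\ (\varepsilon/3)(\kappa\tau/M)^2\big\}.$$

The queries are $W\times\Omega^R$ and the passages are $W'\times\Omega^R$. For each edge $e=(w,w')$ and all $x,z\in\Omega^R$, define $y$ by $y_{\pi_e(i)}=x_i\odot z_i$. List the pair $((w,x),(w',y))$ with label $\pm$ exactly $D^\pm\prod_i\sigma^\pm(z_i)$ times. The constants $D^\pm$ clear all denominators and have the prescribed ratio.

We now remove repetitions. Take an odd prime $\ell$ of polynomial size that exceeds the total multiplicity of every pair and satisfies $\sqrt{M/\ell}\le\varepsilon/6$. Replace every query and passage by copies indexed by $\mathbb F_\ell^2$. Number the occurrences of each pair $j=1,2,\dots$. For every $\iota\in\mathbb F_\ell^2$ and $t\in\mathbb F_\ell$, occurrence $j$ joins copy $\iota$ of its query to copy $\iota+(t,t^2+j)$ of its passage, with the same label.

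Each occurrence produces $\ell^3$ pairs, and different occurrences produce different pairs. The result is a dataset of polynomial size with the prescribed ratio $|N_q|/|P_q|$.

**Step 4: completeness.** Let $\Lambda$ be the labelling in the first case of Fact 1. Embed every copy of $(w,x)$ as $x_{\Lambda(w)}/\sqrt m$, and every copy of $(w',y)$ as $y_{\Lambda(w')}/\sqrt m$. On a satisfied edge, the similarity is $\bar z_{\Lambda(w)}$.

If all edges at $w$ are satisfied, delete its positive pairs with similarity below $-\nu$ and its negative pairs with similarity above $-\nu-\gamma$. At every other $w$, delete all negative pairs. What remains has margin $\gamma$. By (2) and left-regularity, at most a fraction $\zeta+\varepsilon$ of each label is deleted. The assertions for one-sided gadgets follow from the end of Step 1.

**Step 5: soundness.** Suppose a $b$-bit model has advantage above $3\delta\sqrt b+\varepsilon$. Represent codes by standard basis vectors and accepted sets by indicator vectors. Averaging over copies gives functions $f_w:\Omega^R\to\Delta_M$ and $h_{w'}:\Omega^R\to[0,1]^M$.

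By the Gauss sum bound, the uniform measure on $\{(t,t^2+j):t\in\mathbb F_\ell\}$ has nontrivial Fourier coefficients of modulus at most $\ell^{-1/2}$. So the acceptance rate on the pairs from one occurrence is within $\sqrt{M/\ell}\le\varepsilon/6$ of $\langle f_w(x),h_{w'}(y)\rangle$.

For $e=(w,w')$, let $h_e$ be $h_{w'}$ with coordinates reindexed by $\pi_e$, so that $I_i(h_e)=I_{\pi_e(i)}(h_{w'})$. Then

$$\mathbb E_e\big[\mathrm{Acc}^+(f_w,h_e)-\mathrm{Acc}^-(f_w,h_e)\big]>3\delta\sqrt b+2\varepsilon/3 .$$

Each term is at most one, so (3) fails on at least a fraction $\varepsilon/3$ of the edges. On each such edge, some $i$ has both $I_i(f_w)>\tau$ and $I_{\pi_e(i)}(h_{w'})>\tau$.

Every vertex has at most $M/(\kappa\tau)$ coordinates of influence above $\tau$. Label it by a uniformly random one of them, or arbitrarily if there are none. In expectation, this satisfies a fraction at least $(\varepsilon/3)(\kappa\tau/M)^2>\xi$ of the edges. The game is therefore not in the second case of Fact 1. ∎

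### B.4 Proof of Lemma 1

Define

$$\psi(z)=\sin^2\big(\lambda\operatorname{artanh}\sqrt z\big).$$

The right side is even in $\sqrt z$, so $\psi$ is analytic in the open unit disk and has real Taylor coefficients. On that disk $|\operatorname{Im}\operatorname{artanh}|<\pi/4$, which gives $|\psi|\le e^{\pi\lambda/2}$. For $0\le t<1$,

$$0\le\psi(t)\le1,\qquad\psi(-t)=-\sinh^2\big(\lambda\arctan\sqrt t\big).\tag{4}$$

For each query, expand

$$\psi_q(z)=\psi\Big(\frac{z-r\theta_q}{1-r\theta_qz}\Big)=\sum_{j\ge0}\psi_{q,j}z^j .$$

The inner map preserves the disk, so Parseval's identity gives $\sum_j\psi_{q,j}^2\le e^{\pi\lambda}$. The vectors

$$u_q'=e^{-\pi\lambda/2}\bigoplus_{j\ge0}\psi_{q,j}\,u_q^{\otimes j},\qquad v_p'=\sqrt{1-r^2}\,\bigoplus_{j\ge0}r^j\,v_p^{\otimes j}$$

therefore have norm at most one. Writing $s=s(q,p)$, their inner product is

$$s'(q,p)=B\,\psi\Big(\frac{r(s-\theta_q)}{1-r^2\theta_qs}\Big).\tag{5}$$

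The argument of $\psi$ lies in $(-1,1)$, increases with $s$, and vanishes at $s=\theta_q$. If $s\le\theta_q-\gamma$, it is at most $-r\gamma/(1+\gamma^2/4)$, because $\theta_q(\theta_q-\gamma)\ge-\gamma^2/4$. The three claims now follow from (4). ∎

### B.5 Proof of Theorem 2

**Part (a).** Take an optimal set of deletions and an embedding $s$ with margin $\gamma$ on the rest. Apply Lemma 1 with

$$\theta_q=\min_{p\in P_q}s(q,p),\qquad\lambda=2L/\pi,\qquad r=1-1/L .$$

For $L\ge100$ we have $B\ge L^{-1/2}e^{-L}$ and $\sqrt\gamma/2\le a_r\le\sqrt\gamma$. Hence

$$B\sinh^2(\lambda a_r)\ge L^{3/2}\gamma'/\pi^2\ge\Gamma .$$

Scale $s'$ down by the factor $\Gamma/(B\sinh^2(\lambda a_r))$. All positives then score at least $0$. The negatives kept by the optimal solution score at most $-\Gamma$, and the others score at most $\Gamma/\sinh^2(\lambda a_r)$. Thus

$$\min H\le\Gamma\coth^2(\lambda a_r)\cdot\mathrm{opt}_\gamma .$$

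Each pair deleted by Algorithm 1 contributes more than $\Gamma-\gamma'$ to $H$. The number of deletions is therefore at most

$$\frac{\lfloor L\rfloor\coth^2(\lambda a_r)\,\mathrm{opt}_\gamma+1}{\lfloor L\rfloor-1}.$$

If $\mathrm{opt}_\gamma=0$, this is below one and nothing is deleted. Otherwise it is at most $(1+O(1/L))\coth^2(\lambda a_r)\,\mathrm{opt}_\gamma$.

It remains to compare $\coth^2(\lambda a_r)$ with $A=\coth^2(\lambda\sqrt\gamma)$. If $\gamma\le1/L$, then $a_r=(1-O(1/L))\sqrt\gamma$, and concavity of $\tanh$ gives $\coth^2(\lambda a_r)\le(1+O(1/L))A$. If $\gamma>1/L$, then $\lambda a_r\ge\sqrt L/\pi$, so $\coth^2(\lambda a_r)=1+O(1/L)$. The same bound follows because $A\ge1$.

**Part (b).** We first convert a margin into a short code by the standard random-hyperplane sketch (see Kremer, Nisan and Ron 1999).

**Lemma 5.** *Suppose that deleting fractions $d^+$ of the positive pairs and $d^-$ of the negative pairs leaves margin $\gamma'\le1$. Let $0<\varepsilon<1$ and $b=\lceil80\ln(1/\varepsilon)/\gamma'^2\rceil$. Then some $b$-bit model has advantage at least $1-d^+-d^--2\varepsilon$ on the original dataset.*

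*Proof.* For a query that retains both labels, let $\theta_q$ be the midpoint of its score gap. Use the unit vectors

$$\hat u_q=\frac{\big(u_q,\,-\theta_q,\,\sqrt{1-\theta_q^2}\big)}{\sqrt2},\qquad\hat v_p=\frac{(v_p,1,0)}{\sqrt2}.$$

For any other query, take $\hat u_q=\pm(0,1,0)$, with the sign of the label it retains, if any. Retained positives now have inner product at least $\gamma'/4$, and retained negatives have inner product at most $-\gamma'/4$.

Encode each vector by its signs on $b$ independent Gaussian directions. A passage accepts a code if more than half of the signs agree with its own. Each sign agrees with probability $\frac12+\frac1\pi\arcsin\langle\hat u_q,\hat v_p\rangle$. By Hoeffding's inequality, a retained pair is misclassified with probability at most $\exp(-b\gamma'^2/(8\pi^2))\le\varepsilon$. The expected advantage is therefore at least $1-d^+-d^--2\varepsilon$. ∎

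Now put

$$\lambda=\tfrac2\pi(L+3\ln L),\qquad b=\lceil80\ln L/\gamma'^2\rceil,\qquad\zeta=\tanh^2(\lambda\sqrt\gamma).$$

Apply Theorem 1 with $\varepsilon=\zeta/L$. For $L$ above an absolute constant,

$$18\lambda\gamma e^{-\pi\lambda/2}\sqrt b=O\big(L^{-2}\sqrt{\ln L}\big)\le1/L .$$

On a No dataset, every $b$-bit model thus has advantage at most $2/L$. By Lemma 5 with error $1/L$, every sieve deletes at least a fraction $1-4/L$ of the negatives. On a Yes dataset, a sieve with ratio $\alpha$ deletes at most a fraction $\alpha(1+1/L)\zeta$.

Counting deletions would distinguish the two cases unless

$$\alpha\ge\frac{1-4/L}{(1+1/L)\,\zeta}.$$

Concavity of $\tanh$ gives $\zeta\le(1+3\ln L/L)^2/A$. Hence $\mathrm P\ne\mathrm{NP}$ implies $\alpha\ge(1-O(\ln L/L))A$. ∎

### B.6 Proof of Theorem 3

**Upper bound.** Minimize

$$H^\pm(s)=\sum_{\text{positive pairs}}(\gamma'-s(q,p))_++\sum_{\text{negative pairs}}(\gamma'+s(q,p))_+$$

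up to additive error $\gamma'/4$. Delete each pair whose term exceeds $\gamma'/2$. The remaining data have margin $\gamma'$.

To bound the optimum, put $\lambda=L/2$ and

$$\psi(z)=\int_0^{\lambda\operatorname{artanh}z}\Big(\frac{\sin t}{t}\Big)^2dt .$$

This function is analytic in the unit disk. Integrate first along the real axis and then vertically, using $|\sin t/t|\le e^{|\operatorname{Im}t|}$. This gives $|\psi|\le2e^{\pi\lambda/2}$ on the disk. On $(-1,1)$, the function is odd, increasing and bounded in modulus by $\pi/2$. It also satisfies $\psi(z)\ge\frac12\min(1,\lambda z)$ for $z\ge0$. Let $\psi_0=\frac12\min(1,\lambda\gamma/5)$.

Take an optimal two-sided solution, and let $\theta_q$ be the midpoint of each query's score gap. Repeat the construction of Section B.4 with this $\psi$ and $r=1/2$, halving $u_q'$ to account for the larger bound on $\psi$. For a query that retains at most one label, use the appropriate constant $\pm\psi_0$ as $\psi_q$. After scaling down, this realizes the scores $B\psi_q(s/2)$ for any $0<B\le\frac{\sqrt3}4e^{-\pi L/4}$.

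Choose $B=\gamma'/\psi_0\le10e^{-L}$, which is admissible for large $L$. For a query that retains both labels, the argument in (5) has the correct sign and modulus at least $\gamma/5$ on every retained pair. Thus all retained pairs have zero loss. Every other pair has loss at most $\gamma'(1+\pi/(2\psi_0))$.

The algorithm therefore deletes at most $(2+\pi/\psi_0)\,\mathrm{opt}^\pm_\gamma+\frac12$ pairs. Since this count is an integer, the ratio is at most $3+\pi/\psi_0=O(1+1/(\gamma L))$.

**Lower bound.** Put $g=2\gamma$ and $K=\lceil2L\rceil$. For polynomials $f$ of degree at most $K$, Bernstein's inequality gives

$$|f(0)-f(-g)|\le\frac{gK}{\sqrt{1/16-g^2}}\max_{[-1/4,1/4]}|f|\le5gK\max_{[-1/4,1/4]}|f| .$$

By the Hahn–Banach and Riesz theorems, the functional $f\mapsto f(0)-f(-g)$ on these polynomials is integration against a signed measure $\omega=\omega_+-\omega_-$ on $[-1/4,1/4]$ of total variation at most $5gK$. Taking $f=1$ shows that $\omega_+$ and $\omega_-$ have the same mass $z\le5\gamma K$. Define

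$$\mu^+=\frac{\mathbf 1_0+\omega_-}{1+z},\qquad\mu^-=\frac{\mathbf 1_{-g}+\omega_+}{1+z}.$$

Their moments agree up to order $K$. Higher moments differ by at most $g^{K+1}+5gK\,4^{-K-1}\le g2^{-K}$. We thus have a gadget with $\zeta=\min(1,5\gamma K)$ and $\delta=2\gamma\,2^{-K}$.

Apply Proposition 4 with $|N_q|=|P_q|$, $\varepsilon=\zeta/10$ and $b=\lceil80\ln(10)/\gamma'^2\rceil$. For large $L$, we have $3\delta\sqrt b=O(e^L4^{-L})\le1/10$. Let $n$ be the number of pairs of each label.

On a No dataset, every $b$-bit model has advantage at most $0.2$, so Lemma 5 with error $1/10$ forces at least $0.6n$ deletions. On a Yes dataset, $\mathrm{opt}^\pm_\gamma\le2.2\zeta n$. Unless $\mathrm P=\mathrm{NP}$, every two-sided sieve therefore has ratio at least $0.6/(2.2\zeta)=\Omega(1+1/(\gamma L))$. ∎
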